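# A Sharp Square-Root Law for the Astuteness of Integrated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Astuteness is the probability that two close inputs receive similar explanations. Simpson, Millar, Cheng, Lim and Chew gave an astuteness guarantee for Integrated Gradients with constant $3L\sqrt n\,R/\delta$, where $L$ is the Lipschitz constant of the network, $n$ the dimension, $R$ the diameter of the data and $\delta$ the least distance between data points. This constant is infinite for every continuous distribution. We prove that for every bounded density with bounded support, a constant $O(L/\sqrt{\beta r})$ suffices at small radius $r$ and failure probability $\beta$. No continuity of the gradient is needed. If the gradient is $H$-Lipschitz, the constant is $O(\sqrt{LH/\beta})$ for large $H$, whereas earlier bounds are linear in $H$. For data containing Gaussian noise, we obtain an explicit constant that decays with the dimension. Lower bounds show that the exponents of $r$, $H$, $\beta$ and $n$ are all optimal.

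## 1 Introduction

An explanation of a neural network is of little use if a small change of the input alters it completely. Khan et al. [1] measure this by *astuteness*: the probability that two data points within distance $r$ have explanations that differ by at most $\lambda$ times their distance. The aim is to guarantee high astuteness with a small constant $\lambda$.

Simpson et al. [2, Theorem 4.2] treat Integrated Gradients [3] with a base-point drawn from the data, and obtain
$$\lambda=3L\sqrt n\,\frac{R}{\delta}.\tag{1}$$
Their constants for LIME and SmoothGrad also contain $1/\delta$. These guarantees weaken as a dataset grows, and they are vacuous for a distribution with a density.

For Integrated Gradients, no worst-case argument can remove $\delta$, because the explanation of a ReLU network need not be Lipschitz [4]. The known remedy is to assume that the gradient is $H$-Lipschitz. This gives a constant linear in $H$ and excludes ReLU networks.

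We use the randomness already present in the problem. Integrated Gradients averages the gradient along a segment, and a rapidly oscillating gradient cannot stay in phase along most segments. This cancellation replaces both $1/r$ and $H$ by their square roots.

The paper makes four contributions.

1. For arbitrary bounded data we sharpen (1) to $2LB/\delta$, where $B\le R$ is the largest range of a single feature. For data satisfying a spread condition we remove $\delta$ and prove a bound of order
$$L+\sqrt{L\min\{H,L/r\}/\beta},$$
where $\beta$ is an added failure probability and $H=\infty$ is allowed (Theorem 4.3).

2. For any distribution with feature range $B_0$, convolved with Gaussian noise of standard deviation $\sigma\ge r$, we prove the bound
$$\lambda=\frac{22L\big(B_0+\sigma\sqrt{3\log(4n/\beta)}\big)}{n^{1/4}\sqrt{\beta\sigma r}}$$
(Theorem 4.5). For a single Gaussian, put $R=\sigma\sqrt n$. At fixed $\beta$, and up to a logarithm, the expression $\sqrt n\cdot R/\delta$ in (1) then becomes $n^{-1/2}\sqrt{R/r}$.

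3. We prove matching lower bounds. The first bound is optimal for *every* bounded density with bounded support that is bounded below on a ball (Theorem 5.2). The second is optimal up to an absolute constant when $B_0\ge\sigma\sqrt{\log(4n/\beta)}$, and up to a factor $O(\sqrt{\log(4n/\beta)})$ otherwise (Theorem 5.3). On finite data, $1/\delta$ cannot be improved (Theorem 5.4).

4. On the same noisy data, the large-sample forms of LIME and SmoothGrad are astute with a constant smaller than the known worst-case constant by a factor of order $\sqrt{\beta n}$ (Theorem 4.7).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the guarantees, Section 5 proves their optimality, and Section 6 lists open questions.

### 1.1 Notation and Assumptions

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $f\colon\mathbb R^n\to\mathbb R$ is one output of a network. At points of non-differentiability, $\nabla f$ is any fixed Borel choice. We write $\Gamma$ for a standard Gaussian vector independent of everything else.

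A *close pair* $(x,y)$ consists of two independent samples from the data distribution $\mathcal D$, conditioned on $\|x-y\|\le r$. The base-point $z\sim\mathcal D$ is independent of the pair. Probabilities refer to $(x,y,z)$. We put
$$m=\tfrac12(x+y),\qquad h=y-x,\qquad \rho=\|h\|,\qquad v=h/\rho,\qquad \bar r=1/\mathbb E[1/\rho].$$
The numbers $R$ and $\delta$ are the supremum and infimum of the distance between distinct points of the support of $\mathcal D$.

If $\mathcal D$ has a density $p\in L^2$, then $\kappa(h)=\int p(a)p(a+h)\,da$ is the density of $h$ before conditioning. It is continuous, and $\kappa(h)\le\kappa(0)$ by the Cauchy–Schwarz inequality.

## 2 Related Work

**Explainer robustness:** Khan et al. [1] introduced explainer astuteness and related it to probabilistic Lipschitzness [5] for SHAP, RISE and CXPlain. Simpson et al. [2] extended this programme to Integrated Gradients, LIME and SmoothGrad, and theirs is the work closest to ours. For LIME and SmoothGrad with Gaussian neighbourhoods of width $\theta$, Agarwal et al. [6] proved that the large-sample explanations coincide and have Lipschitz constant $O(L/\theta)$.

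**Stability of Integrated Gradients:** Lundstrom et al. [4, Theorem 4] show that each coordinate of Integrated Gradients has Lipschitz constant at most $L+HB/2$ if the gradient is $H$-Lipschitz. Recent analyses keep a hypothesis of this kind. Sengupta et al. [7] assume a locally Lipschitz gradient. Myana et al. [8] bound a regularised variant by a multiple of $L+HR/2$, and remark informally that integration along the path averages out gradient fluctuations. Base-points drawn from the data are also used in Expected Gradients [9]. We know of no earlier guarantee for Integrated Gradients that is sublinear in $H$, or that improves on the order $1/r$ for general Lipschitz networks.

**Averaging along lines:** The gain of half a derivative from integration along lines is classical. It appears in the Sobolev estimates for the X-ray transform [10] and in the velocity averaging lemma of Golse, Lions, Perthame and Sentis [11]. Lemma 4.2 is a localised form of that Fourier argument. The derivative bound for a Gaussian average in Lemma 4.4 is a vector form of one familiar from randomised smoothing [12]. Wave packets with random phases, used in Section 5, are a standard device in harmonic analysis. Our contributions are the astuteness bounds, the Gaussian averaging estimate (5) with its dependence on dimension, and the matching examples for Integrated Gradients.

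## 3 Probabilistic Lipschitzness, Astuteness and Spread

This section defines astuteness and states our hypotheses on the network and on the data.

**Definition 3.1** ([1], astuteness). The astuteness of an explainer $\psi$ is
$$A_{r,\lambda}(\psi)=\mathbb P\big(\|\psi(y)-\psi(x)\|\le\lambda\rho\big).$$

The theorems of [2] are stated under the hypothesis $\mathbb P(|f(y)-f(x)|\le L\rho)\ge1-\alpha$. The proof of (1), however, uses the bound $\|\nabla f\|\le L$ along both integration paths. Theorem 5.4 shows that the hypothesis on values alone is insufficient, so we make the path condition explicit.

**Definition 3.2** (probabilistic Lipschitzness along paths). Let $L>0$, $0<H\le\infty$ and $0\le\alpha\le1$. The network is *$(L,H,\alpha)$-Lipschitz along paths* if there is a Borel set $\Omega$ such that:

- $\|\nabla f\|\le L$ on $\Omega$, and the restriction of $\nabla f$ to $\Omega$ is $H$-Lipschitz;
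- with probability at least $1-\alpha$, both segments $[z,x]$ and $[z,y]$ lie in $\Omega$.

The value $H=\infty$ imposes no continuity. Any network with $\|\nabla f\|\le L$ everywhere, including a ReLU network, qualifies with $H=\infty$ and $\alpha=0$.

**Definition 3.3** (spread). A probability measure is *$(\ell,M)$-spread along a unit vector $v$* if it is at most $M$ times the law of $a+\xi v$, for some random vector $a$ and an independent $\xi$ uniform on $[0,\ell]$. The distribution $\mathcal D$ is *$(\ell,M)$-spread at radius $r$* if it has no atoms and, for almost every $h$, both the law of $z$ and the law of $m$ given $h$ are $(\ell,M)$-spread along $h/\|h\|$.

Our main example is a *smoothed distribution* $\mathcal D=\mathcal D_0*\mathcal N(0,\sigma^2I)$, with $\mathcal D_0$ arbitrary. Here $x,y,z$ are noisy versions of centres $a_x,a_y,a_z$. The sum and difference of the noises in $x$ and $y$ are independent, and closeness depends only on $h$. Hence, given the centres and $h$,
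$$m\sim\mathcal N\big(\tfrac12(a_x+a_y),\tfrac12\sigma^2I\big)\quad\text{and}\quad z\sim\mathcal N(a_z,\sigma^2I)\quad\text{are independent.}\tag{2}$$

**Lemma 3.4.**

(a) A smoothed distribution is $(\sigma,2)$-spread at every radius, in every dimension.

(b) If $\mathcal D$ has a bounded density and bounded support, there are $M,r_0>0$ such that, for all $r\le r_0$, it is $(1,M)$-spread at radius $r$ and $\bar r\ge r/4$.

*Proof.* Let $q$ be a density, and suppose $q^*(a)\ge q(a+tv)$ for all $a$ and all $t\in[0,\ell]$. Then $q(a)\le\ell^{-1}\int_0^\ell q^*(a-tv)\,dt$, so $q$ is $(\ell,\int q^*)$-spread along $v$.

(a) For a Gaussian with covariance $\tau^2I$, the least such $q^*$ has integral $1+\ell/(\tau\sqrt{2\pi})$. This is below $2$ when $\ell=\sigma$ and $\tau^2\ge\sigma^2/2$. Mixtures preserve spread, so (2) gives the claim.

(b) Choose $r_0$ with $\kappa(h)\ge\kappa(0)/2$ for $\|h\|\le r_0$. Given $h$, the midpoint has density
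$$p(m-h/2)\,p(m+h/2)/\kappa(h)\le2\|p\|_\infty^2/\kappa(0),$$
supported in a fixed ball. A fixed multiple of the indicator of a larger ball therefore serves as $q^*$ for both $m$ and $z$. The density of $h$ is at most twice the uniform density on the ball of radius $r$. Thus $\mathbb E[1/\rho]\le 2n/((n-1)r)\le4/r$. ∎

## 4 Astuteness Theoretical Guarantees

We treat Integrated Gradients first on general data and then on smoothed data. The second argument also gives a bound for LIME and SmoothGrad.

### 4.1 Integrated Gradients

**Definition 4.1** ([3]). With $\odot$ the coordinatewise product,
$$\mathrm{IG}(x,z)=(x-z)\odot\int_0^1\nabla f\big((1-t)z+tx\big)\,dt.$$
In $A_{r,\lambda}(\mathrm{IG})$, both points are explained with the same single base-point $z$.

Suppose $f$ is $(L,H,\alpha)$-Lipschitz along paths. Extend $\nabla f|_\Omega$ to an $H$-Lipschitz Borel field $g$ on $\mathbb R^n$ with $\|g\|\le L$. If $H=\infty$, extend by zero. Otherwise apply Kirszbraun's theorem and project onto the ball of radius $L$. Put
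$$G(x)=\int_0^1g\big((1-t)z+tx\big)\,dt,\qquad \Delta=G(y)-G(x).$$
With probability at least $1-\alpha$, both paths lie in $\Omega$. On this event,
$$\mathrm{IG}(y,z)-\mathrm{IG}(x,z)=h\odot\tfrac12\big(G(x)+G(y)\big)+(m-z)\odot\Delta,$$
and so
$$\|\mathrm{IG}(y,z)-\mathrm{IG}(x,z)\|\le L\|h\|_\infty+\|m-z\|_\infty\|\Delta\|.\tag{3}$$
It remains to bound $\Delta$. The following lemma supplies the cancellation.

**Lemma 4.2.** Let $\rho,\ell>0$ and $0<\omega\le2L$. Let $(t,u)\mapsto\gamma_t(u)\in\mathbb R^n$ be Borel on $[0,1]\times\mathbb R$, with
$$\|\gamma_t(u)\|\le L,\qquad\|\gamma_t(u+t\rho)-\gamma_t(u)\|\le\omega.$$
Let $\xi,\zeta$ be independent and uniform on $[0,\ell]$, and put $u_t=(1-t)\zeta+t\xi$. Then
$$\mathbb E\,\Big\|\int_0^1\big(\gamma_t(u_t+t\rho)-\gamma_t(u_t)\big)\,dt\Big\|^2\le\frac{10L\omega\rho}{\ell}.$$

*Proof.* The left side is at most $\omega^2$. We may therefore assume $\omega>10L\rho/\ell$, which gives $\rho<\ell/5$.

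Let $\chi\colon\mathbb R\to[0,1]$ be $(4/\ell)$-Lipschitz, equal to $1$ on $[0,\ell+\rho]$ and zero outside $[-\ell/4,5\ell/4+\rho]$. Put $b_t=\chi\gamma_t$ and $d_t(u)=b_t(u+t\rho)-b_t(u)$. Both functions are supported in an interval of length at most $2\ell$. Pointwise, $\|b_t\|\le L$ and $\|d_t\|\le\omega+4L\rho/\ell\le1.4\,\omega$. Hence
$$\|b_t\|_{L^2}\|d_t\|_{L^2}\le2.8\,\ell L\omega.$$

Define $F(\zeta,\tau)=\int_0^1d_t(\zeta+t\tau)\,dt$. The integral in the statement equals $F(\zeta,\xi-\zeta)$, so its mean square is at most $\ell^{-2}\iint_{\mathbb R^2}\|F\|^2$.

Use the convention $\hat d(k)=\int d(u)e^{-iku}du$. The transform of $F$ in $\zeta$ is $\int_0^1\hat d_t(k)e^{ikt\tau}dt$. Apply Plancherel's theorem in $\zeta$, and then in the dual variables $t$ and $k\tau$:
$$\iint\|F\|^2\,d\zeta\,d\tau=\int_0^1\!\int_{\mathbb R}\frac{\|\hat d_t(k)\|^2}{|k|}\,dk\,dt.$$
Since $\hat d_t(k)=(e^{ikt\rho}-1)\hat b_t(k)$, the integrand is at most $t\rho\,\|\hat b_t(k)\|\,\|\hat d_t(k)\|$. By Cauchy–Schwarz and Plancherel,
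$$\iint\|F\|^2\le2\pi\rho\int_0^1t\,\|b_t\|_{L^2}\|d_t\|_{L^2}\,dt\le2.8\pi\,\rho\ell L\omega\le10\,\rho\ell L\omega.\qquad∎$$

**Theorem 4.3.** Let $f$ be $(L,H,\alpha)$-Lipschitz along paths, and let the support of $\mathcal D$ have $\ell_\infty$-diameter at most $B$.

(a) If $\delta>0$, then $A_{r,\lambda}(\mathrm{IG})\ge1-\alpha$ for $\lambda=2LB/\delta$.

(b) If $\mathcal D$ is $(\ell,M)$-spread at radius $r$ and $0<\beta<1$, then $A_{r,\lambda}(\mathrm{IG})\ge1-\alpha-\beta$ for
$$\lambda=L+MB\sqrt{\frac{10L\min\{H,\,2L/\bar r\}}{\beta\ell}}.$$

For unbounded support, (b) holds for any $B$ after subtracting $\mathbb P(\|m-z\|_\infty>B)$ from the probability.

*Proof.* (a) When both paths lie in $\Omega$, both explanations have norm at most $BL$. Either $x=y$ or $\rho\ge\delta$, and the claim follows in both cases.

(b) Condition on $h$. Then $x=m-h/2$ and $z$ are independent and spread along $v$. Their joint law is thus at most $M^2$ times the law of $(a+\xi v,\,a'+\zeta v)$, where $a,a',\xi,\zeta$ are independent and $\xi,\zeta$ are uniform on $[0,\ell]$. For fixed $a,a'$, set
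$$\gamma_t(u)=g\big((1-t)a'+ta+uv\big),\qquad\omega=\min\{H\rho,2L\}.$$
Then $\Delta$ is exactly the integral in Lemma 4.2, so
$$\mathbb E\big[\|\Delta\|^2\mid h\big]\le10M^2L\rho\min\{H\rho,2L\}/\ell.$$
Divide by $\rho^2$ and average:
$$\mathbb E\big[\|\Delta\|^2/\rho^2\big]\le10M^2L\min\{H,2L/\bar r\}/\ell.$$
Markov's inequality and (3), with $\|h\|_\infty\le\rho$ and $\|m-z\|_\infty\le B$, complete the proof. ∎

The guarantee also applies to most fixed base-points. By Markov's inequality, all $z$ outside a set of probability $\sqrt{\alpha+\beta}$ give an explainer $\mathrm{IG}(\cdot,z)$ with astuteness at least $1-\sqrt{\alpha+\beta}$.

### 4.2 Integrated Gradients on Smoothed Data

Theorem 4.3 treats each direction $v$ separately. In high dimension we gain more by averaging over $v$.

Let $\mathcal D=\mathcal D_0*\mathcal N(0,\sigma^2I)$. Call $r$ *admissible* if $r\le\sigma$, or if $\mathcal D_0$ is a point mass and $r\le\sigma\sqrt{n-1}$. Let $v_0$ be the unit vector in the direction of $a_y-a_x$, or the first basis vector if $a_x=a_y$. Let $\mathcal F$ be generated by the three centres, $\rho$ and $\langle h,v_0\rangle$. Define
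$$\eta=|\langle h,v_0\rangle|+\rho\sqrt{3/n}.$$

**Lemma 4.4.** Let $r$ be admissible.

(a) $\bar r\ge r/3$.

(b) $\mathbb E[\eta^2\mid\rho]\le17\rho^2/n$ and $\mathbb E\|v\|_\infty^2\le4\log(4n)/n$.

(c) Let $\|g\|\le L$, $\theta>0$ and $g_\theta(a)=\mathbb E\,g(a+\theta\Gamma)$. For all $a\in\mathbb R^n$ and $t\in[0,1]$,
$$\mathbb E\big[\|g_\theta(a+th/2)-g_\theta(a-th/2)\|^2\mid\mathcal F\big]\le L^2\eta^2/\theta^2.$$

*Proof.* Define a reference law $P$ for $(a_x,a_y,v)$ as follows. The centres have density proportional to $\exp(-\|a_y-a_x\|^2/4\sigma^2)$ with respect to $\mathcal D_0\otimes\mathcal D_0$, and $v$ is independent and uniform on the sphere.

Before conditioning on closeness, $h\sim\mathcal N(a_y-a_x,2\sigma^2I)$ given the centres. Expanding this Gaussian density shows that, given $\rho$, the true law of $(a_x,a_y,v)$ has density
$$W=\frac{\exp\big(\rho\langle v,a_y-a_x\rangle/2\sigma^2\big)}{Z(\rho)},\qquad Z(\rho)=\mathbb E_P\cosh\frac{\rho\langle v,a_y-a_x\rangle}{2\sigma^2},$$
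with respect to $P$. It also shows that the average of $\kappa$ over the sphere of radius $\rho$ is $\kappa(0)e^{-\rho^2/4\sigma^2}Z(\rho)$.

The function $Z$ is nondecreasing. Since $\kappa\le\kappa(0)$, we have $1\le Z(\rho)\le e^{\rho^2/4\sigma^2}$ for all $\rho$. For $\rho\le\sigma$ it follows that
$$\mathbb E_PW^2=Z(2\rho)/Z(\rho)^2\le e.$$
If $\mathcal D_0$ is a point mass, then $W=1$ and this bound holds for all $\rho$.

(a) On $(0,r]$, the density of $\rho$ is proportional to $\rho^{n-1}e^{-\rho^2/4\sigma^2}Z(\rho)$. This is $\rho^{1/2}$ times a nondecreasing function, because $r^2\le(n-1)\sigma^2\le(2n-3)\sigma^2$. Hence
$$\mathbb E[1/\rho]\le\int_0^r\rho^{-1/2}d\rho\Big/\int_0^r\rho^{1/2}d\rho=3/r.$$

(b) For a bounded function $\Psi$ of $(a_x,a_y,v)$, Jensen's inequality and Cauchy–Schwarz give
$$\exp\big(\tfrac12\mathbb E[\Psi\mid\rho]\big)\le\mathbb E_P\big[We^{\Psi/2}\big]\le\big(e\,\mathbb E_Pe^\Psi\big)^{1/2}.$$
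Thus $\mathbb E[\Psi\mid\rho]\le1+\log\mathbb E_Pe^\Psi$.

Represent a uniform direction as $\Gamma/\|\Gamma\|$. Jensen's inequality in the independent variable $\|\Gamma\|^2$ gives $\mathbb E_Pe^{nv_1^2/4}\le\mathbb Ee^{\Gamma_1^2/4}=\sqrt2$. Take $\Psi=n\langle v,v_0\rangle^2/4$. Then take $\Psi=n\|v\|_\infty^2/4$, bounding the maximum of the exponentials by their sum. Since $e\sqrt2<4$,
$$\mathbb E[\langle v,v_0\rangle^2\mid\rho]\le\frac{4\log4}{n},\qquad\mathbb E[\|v\|_\infty^2\mid\rho]\le\frac{4\log(4n)}{n}.$$
The bound on $\eta$ follows from Minkowski's inequality and $(\sqrt{4\log4}+\sqrt3)^2<17$.

(c) The Jacobian of $g_\theta$ at $a$ is $\theta^{-1}\mathbb E[g(a+\theta\Gamma)\Gamma^T]$. The coordinates of $\Gamma$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, therefore bounds the Frobenius norm of the Jacobian by $L/\theta$. The odd function $\varphi(k)=g_\theta(a+tk/2)-g_\theta(a-tk/2)$ satisfies the same Jacobian bound.

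Let $h^\perp=h-\langle h,v_0\rangle v_0$. Then
$$\|\varphi(h)-\varphi(h^\perp)\|\le L|\langle h,v_0\rangle|/\theta.$$
Given $\mathcal F$, the vector $h^\perp$ is uniform on a centred sphere of radius at most $\rho$ in $v_0^\perp$, so $\varphi(h^\perp)$ has mean zero.

For $n\ge3$, the Poincaré inequality on the unit sphere $S^{n-2}$ states that $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2/(n-2)$ for smooth $\phi$. Rescaling and summing over the coordinates of $\varphi$ gives
$$\mathbb E\big[\|\varphi(h^\perp)\|^2\mid\mathcal F\big]\le\frac{\rho^2L^2}{(n-2)\theta^2}\le\frac{3\rho^2L^2}{n\theta^2}.$$
For $n=2$, the final bound follows from $\|\varphi(h^\perp)\|\le\rho L/\theta$. Minkowski's inequality gives (c). ∎

**Theorem 4.5.** Let $\mathcal D=\mathcal D_0*\mathcal N(0,\sigma^2I)$, where the support of $\mathcal D_0$ has $\ell_\infty$-diameter at most $B_0$. Let $r$ be admissible, let $0<\beta<1$, and let $f$ be $(L,\infty,\alpha)$-Lipschitz along paths. Then $A_{r,\lambda}(\mathrm{IG})\ge1-\alpha-\beta$ for
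$$\lambda=\frac{22LB}{n^{1/4}\sqrt{\beta\sigma r}},\qquad B=B_0+\sigma\sqrt{3\log(4n/\beta)}.$$

*Proof.* Put $X_t=(1-t)z+tm$ and $D_t=g(X_t+th/2)-g(X_t-th/2)$, so that $\Delta=\int_0^1D_t\,dt$. We show that $D_s$ and $D_t$ are nearly orthogonal unless $s$ is close to $t$.

Fix $s\ne t$, and condition on the centres and $h$. By (2), the $n$ coordinate pairs of $(X_s,X_t)$ are independent Gaussians with a common $2\times2$ covariance matrix. Its determinant is $\sigma^4(t-s)^2/2$ and its trace is at most $2\sigma^2$. Its least eigenvalue is therefore at least $\theta^2$, where $\theta=\sigma|t-s|/2$.

Consequently $(X_s,X_t)$ has the law of $(U_s+\theta\Gamma,\,U_t+\theta\Gamma')$. Here $\Gamma'$ is an independent copy of $\Gamma$, and $(U_s,U_t)$ is an independent Gaussian pair whose law depends on the centres but not on $h$. Integrating out $\Gamma$ and $\Gamma'$ gives
$$\mathbb E[\langle D_s,D_t\rangle\mid\mathcal F]=\mathbb E[\langle\tilde D_s,\tilde D_t\rangle\mid\mathcal F],\qquad\tilde D_t=g_\theta(U_t+th/2)-g_\theta(U_t-th/2),$$
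with $\tilde D_s$ defined in the same way.

Given $\mathcal F$, the pair $(U_s,U_t)$ is independent of $h$, so Lemma 4.4(c) applies to both factors. Together with Cauchy–Schwarz and $\|D_t\|\le2L$, this yields
$$\big|\mathbb E[\langle D_s,D_t\rangle\mid\mathcal F]\big|\le4L^2\min\Big\{1,\frac{\eta^2}{\sigma^2(t-s)^2}\Big\}.\tag{4}$$
Since $\int_{\mathbb R}\min\{1,A^2/\tau^2\}\,d\tau=4A$, integrating (4) over $s$ and $t$ gives $\mathbb E[\|\Delta\|^2\mid\mathcal F]\le16L^2\eta/\sigma$. By Lemma 4.4(b) and $16\sqrt{17}<66$,
$$\mathbb E\big[\|\Delta\|^2\mid\rho\big]\le\frac{66L^2\rho}{\sigma\sqrt n}.\tag{5}$$

Write $Q=\sigma r\sqrt n$. By (5) and Lemma 4.4(a), $\mathbb E[\|\Delta\|^2/\rho^2]\le198L^2/Q$. Since $B^2\ge3\sigma^2\log(4n)$ and $Q\le\sigma^2n$, Lemma 4.4(b) gives $\mathbb E\|v\|_\infty^2\le4B^2/(3Q)$. Hence the variable $T=L\|v\|_\infty+B\|\Delta\|/\rho$ satisfies
$$\mathbb ET^2\le\big(\sqrt{4/3}+\sqrt{198}\big)^2L^2B^2/Q\le242L^2B^2/Q=\beta\lambda^2/2.$$
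Thus $\mathbb P(T>\lambda)\le\beta/2$.

Finally, given the centres, each coordinate of $m-z$ is Gaussian with variance $3\sigma^2/2$ and mean at most $B_0$ in absolute value. Therefore
$$\mathbb P(\|m-z\|_\infty>B)\le2n\exp\big(-(B-B_0)^2/3\sigma^2\big)=\beta/2.$$
The theorem follows from (3). ∎

The estimate survives discretisation. If the path integral is replaced by an average over $K$ equally spaced times, summing (4) gives (5) with an added term $4L^2/K$.

### 4.3 LIME and SmoothGrad

**Definition 4.6** ([6], [13], [14]). SmoothGrad at width $\theta$ is $\mathrm{SG}(x)=\mathbb E\nabla f(x+\theta\Gamma)$. LIME at width $\theta$ is the slope of the affine function $q$ minimising $\mathbb E|f(x+\theta\Gamma)-q(x+\theta\Gamma)|^2$.

These are the large-sample forms, without a complexity penalty. Adding a Gaussian weight to the LIME loss only changes $\theta$.

**Theorem 4.7.** Let $\mathcal D$ be smoothed, let $r$ be admissible, let $0<\beta<1$, and let $f$ be $L$-Lipschitz. Then SmoothGrad and LIME at width $\theta$ satisfy $A_{r,\lambda}\ge1-\beta$ for
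$$\lambda=\frac L\theta\sqrt{\frac{17}{\beta n}}.$$

*Proof.* The least-squares slope is $\theta^{-1}\mathbb E[f(x+\theta\Gamma)\Gamma]$. This equals $\mathrm{SG}(x)$ by Gaussian integration by parts, as in [6, Theorem 1].

Take $g=\nabla f$, set to zero where $f$ is not differentiable. By (2), $m$ is independent of $h$ given $\mathcal F$. Parts (c) and (b) of Lemma 4.4, with $a=m$ and $t=1$, give
$$\mathbb E\big[\|\mathrm{SG}(y)-\mathrm{SG}(x)\|^2/\rho^2\big]\le17L^2/(n\theta^2).$$
Apply Markov's inequality. ∎

## 5 Optimality of the Guarantees

This section shows that the bounds for Integrated Gradients cannot be improved, even for $f\in C^\infty$, the class assumed in [2].

Let $\Lambda_{\mathcal D}(r,\beta,L,H)$ be the infimum of all $\lambda$ such that $A_{r,\lambda}(\mathrm{IG})\ge1-\beta$ for every smooth $f$ with $\|\nabla f\|\le L$ and $H$-Lipschitz gradient.

### 5.1 A function with oscillating explanations

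For $a\in\mathbb R^n$, define rotated coordinates $a_s=(a_1+a_2)/\sqrt2$ and $a_u=(a_1-a_2)/\sqrt2$. Fix $S,w>0$ and an integer $N\ge1$ with $Nw\le S$. Let $E$ be the event
$$z_s\in[-2S,-S],\qquad m_s\in[2S,3S],\qquad|m_u-z_u|\le Nw/10,\qquad|h_s|\le|h_u|\le w/10.$$
On $E$, both paths cross the slab $0<a_s<S$ almost perpendicularly. We cut this slab into $N$ layers and place a wave in each.

**Lemma 5.1.** There is an absolute constant $c_0>0$ with the following property. For every $L>0$ and every event $E'\subseteq E$, there is a smooth $f$, vanishing outside the slab, with $\|\nabla f\|\le L$ and $(L/w)$-Lipschitz gradient, such that
$$\mathbb P\Big(E'\ \text{ and }\ \|\mathrm{IG}(y,z)-\mathrm{IG}(x,z)\|\ge\frac{c_0LS|h_u|}{w\sqrt N}\Big)\ge\frac{\mathbb P(E')}{12}.$$

*Proof.* Fix a smooth $\phi\ge0$, compactly supported in $(0,1)$, with $\int\phi=1$. Put $\phi_j(s)=\phi(Ns/S-j)$. For independent uniform phases $\vartheta_j$, define
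$$f(a)=w\sum_{j=0}^{N-1}\phi_j(a_s)\sin(a_u/w+\vartheta_j).$$
The $\phi_j$ have disjoint supports and $N/S\le1/w$. Hence $\|\nabla f\|\le C_0$ and $\|\nabla^2f\|\le C_0/w$ for an absolute constant $C_0$.

Fix a triple in $E$. We may assume $h_u\ne0$, since otherwise the required inequality is trivial. Let $k_x=(x_u-z_u)/(x_s-z_s)$ be the slope of the path to $x$, and define $k_y$ likewise. With $q=m-z$,
$$k_y-k_x=\frac{h_uq_s-h_sq_u}{q_s^2-h_s^2/4}.$$
On $E$ we have $q_s\in[3S,5S]$ and $|q_u|,|h_s|\le q_s/30$. From this and the definition of $E$,
$$|k_x|,|k_y|\le\frac{Nw}{10S}\le\frac1{10},\qquad\frac{|h_u|}{6S}\le|k_y-k_x|\le\frac{|h_u|}{2S}.\tag{6}$$

Let $G$ be the mean gradient on $[z,x]$. Then
$$\mathrm{IG}_1(x,z)-\mathrm{IG}_2(x,z)=(x-z)_sG_u+(x-z)_uG_s.$$
Also $(x-z)_sG_s+(x-z)_uG_u=f(x)-f(z)=0$, so $G_s=-k_xG_u$. Parametrising the path by its $s$-coordinate gives
$$\mathrm{IG}_1(x,z)-\mathrm{IG}_2(x,z)=(1-k_x^2)\sum_j\int\phi_j(s)\cos\big(\psi(s)+\vartheta_j\big)\,ds,$$
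where $\psi(s)=(z_u+k_x(s-z_s))/w$. The same formula holds for $y$, with $k_y$ in place of $k_x$ and $\psi+\varepsilon$ in place of $\psi$. Here $\varepsilon(s)=(k_y-k_x)(s-z_s)/w$.

The change in $\mathrm{IG}_1-\mathrm{IG}_2$ from $x$ to $y$ is therefore $Y=\sum_j\operatorname{Re}(b_je^{i\vartheta_j})$, where
$$b_j=\int\phi_j(s)\,e^{i\psi(s)}\big[(1-k_y^2)e^{i\varepsilon(s)}-(1-k_x^2)\big]\,ds.$$
For $s\in[0,S]$ we have $s-z_s\in[S,3S]$. By (6), $\varepsilon$ has constant sign there, and
$$\frac{|h_u|}{6w}\le|\varepsilon|\le\frac3{20},\qquad|k_y-k_x|\le|\varepsilon|.$$
The bracket in $b_j$ differs from $i\varepsilon$ by at most
$$\tfrac12\varepsilon^2+k_y^2|\varepsilon|+|k_x^2-k_y^2|\le\big(\tfrac3{40}+\tfrac1{100}+\tfrac15\big)|\varepsilon|\le0.3\,|\varepsilon|.$$
By (6), $\psi$ varies by at most $1/10$ on the support of $\phi_j$. Up to a constant of modulus one, the integrand is thus $\phi_j|\varepsilon|$ times a complex number within $1.3\cdot1.1-1<1/2$ of $1$. Taking real parts gives
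$$|b_j|\ge\frac{S|h_u|}{12Nw}.$$

Averaging over the phases, $\mathbb EY^2=\frac12\sum_j|b_j|^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge\frac12\mathbb EY^2$ with probability at least $1/12$. In that case,
$$\|\mathrm{IG}(y,z)-\mathrm{IG}(x,z)\|\ge\frac{|Y|}{\sqrt2}\ge\frac{S|h_u|}{34w\sqrt N}.$$
By Fubini's theorem, some choice of phases achieves this on a subset of $E'$ of probability at least $\mathbb P(E')/12$. Multiply $f$ by $L/C_0$. ∎

### 5.2 Optimality in the radius, curvature and failure probability

**Theorem 5.2.** Let $\mathcal D$ have bounded support and a bounded density that is bounded below by a positive constant on some ball. There are $c,C>0$, depending only on $\mathcal D$, such that
$$c\sqrt{\frac{L\min\{H,L/r\}}{\beta}}\le\Lambda_{\mathcal D}(r,\beta,L,H)\le C\sqrt{\frac{L\min\{H,L/r\}}{\beta}}$$
whenever $\max\{r,L/H\}/R\le\beta\le c$. The case $H=\infty$ is included.

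*Proof.* The upper bound follows from Theorem 4.3(b) and Lemma 3.4(b), on taking $c\le r_0/R$. The additive term $L$ is absorbed because $\min\{H,L/r\}\ge L/R$.

For the lower bound, translate the data and choose $S$ so that $p\ge p_0>0$ on the ball of radius $6S$ about the origin. Put $w=10\max\{r,L/H\}$ and $E'=E\cap\{|h_u|\ge\rho/\sqrt2\}$. Suppose for now that $Nw\le S$.

Let $V_r$ be the volume of a ball of radius $r$. Two independent samples are close with probability at most $\|p\|_\infty V_r$. Hence $(m,h,z)$ has density at least $p_0^3/(\|p\|_\infty V_r)$ on the set where $\|m\|,\|z\|\le5S$ and $\|h\|\le r$.

The conditions on $h$ in $E'$ select a fixed fraction of the ball of radius $r$. The conditions on $(m,z)$ select, within $\|m\|,\|z\|\le5S$, a volume at least a constant times $Nw$. Thus $\mathbb P(E')\ge c_1Nw$, with $c_1>0$ depending only on $\mathcal D$.

Take $N=\lfloor12\beta/(c_1w)\rfloor+1$. Then $Nw\le(12/c_1+10R)\beta$, which is at most $S$ for small $c$. Moreover $\mathbb P(E')/12>\beta$. Since $L/w\le H$, Lemma 5.1 gives a function in the class for which
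$$\frac{\|\mathrm{IG}(y,z)-\mathrm{IG}(x,z)\|}{\rho}\ge\frac{c_0LS}{\sqrt{2w\cdot Nw}}\ge\frac{c_2L}{\sqrt{w\beta}}$$
with probability greater than $\beta$. Here $c_2>0$ depends only on $\mathcal D$. Finally, $L^2/w=L\min\{H,L/r\}/10$. ∎

### 5.3 Optimality in the dimension

**Theorem 5.3.** There is an absolute constant $c>0$ such that the following holds. For all $n\ge2$, $B_0\ge0$ and $\sigma>0$, there is a distribution $\mathcal D_0$ on at most two points, of $\ell_\infty$-diameter at most $B_0$, for which $\mathcal D=\mathcal D_0*\mathcal N(0,\sigma^2I)$ satisfies
$$\Lambda_{\mathcal D}(r,\beta,L,\infty)\ge\frac{cL(B_0+\sigma)}{n^{1/4}\sqrt{\beta\sigma r}}\qquad\text{whenever}\quad\frac r{\sigma\sqrt n}\le\beta\le c.$$

*Proof.* Let $\mathcal D_0$ give equal weight to the points $a^+$ and $a^-$ on the $s$-axis with $a^+_s=5B_0/6$ and $a^-_s=-B_0/2$. Their $\ell_\infty$-distance is $4B_0/(3\sqrt2)\le B_0$. Put
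$$S=\sigma+B_0/3,\qquad w=20r/\sqrt n,\qquad E'=E\cap\{\sqrt n\,|v_u|\ge1/2\}.$$
Suppose for now that $Nw\le\sigma$.

An isotropic Gaussian gives a ball the greatest mass when their centres coincide. Hence a close pair has $a_x=a_y=a^+$ with probability at least $1/4$. Independently, $a_z=a^-$ with probability at least $1/2$. Given these centres, $v$ is uniform on the sphere. The following three events are then independent and together imply $E'$.

- The event that $m_s-a_s^+\in[2\sigma,3\sigma]$ and $z_s-a^-_s\in[-2\sigma,-\sigma]$. Its probability is an absolute constant.
- The event $|m_u-z_u|\le Nw/10$. Its probability is at least an absolute constant times $Nw/\sigma$.
- The event that $|v_s|\le|v_u|$ and $1/2\le\sqrt n\,|v_u|\le2$. Its probability is positive for each $n\ge2$. It has a positive limit because $\sqrt n(v_s,v_u)$ converges in law to a standard Gaussian pair.

Thus $\mathbb P(E')\ge c_1Nw/\sigma$ for an absolute $c_1>0$. Take $N=\lfloor12\beta\sigma/(c_1w)\rfloor+1$. Then $Nw\le(12/c_1+20)\beta\sigma$, which is at most $\sigma$ for small $c$. Lemma 5.1 gives a function for which, with probability greater than $\beta$,
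$$\frac{\|\mathrm{IG}(y,z)-\mathrm{IG}(x,z)\|}{\rho}\ge\frac{c_0LS}{2\sqrt{n\,w\cdot Nw}}\ge\frac{cL(B_0+\sigma)}{n^{1/4}\sqrt{\beta\sigma r}}.\qquad∎$$

### 5.4 Necessity of the hypotheses

The last result shows that the square-root law needs a hypothesis on the data. It also shows that a condition on values at data points cannot replace Definition 3.2.

**Theorem 5.4.** For $0<\delta\le1/10$ and $r=\delta$, there is a three-point distribution with separation $\delta$ and diameter at most $4$ that has the following property. For every $L>0$, some smooth $L$-Lipschitz function vanishes on all three points and satisfies $A_{r,\lambda}(\mathrm{IG})\le13/15$ for every $\lambda<c_0L/(10\delta)$.

*Proof.* Take the uniform distribution on the points with $(s,u)$-coordinates $(-1,0)$, $(2,0)$ and $(2,\delta)$, and all other coordinates zero. Let $E'$ be the event that $z$ is the first point and $x,y$ are the other two. There are five ordered close pairs, so $\mathbb P(E')=\frac25\cdot\frac13=\frac2{15}$.

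Apply Lemma 5.1 with $S=N=1$ and $w=10\delta$. The resulting function vanishes at the three points, and the explanations differ by at least $c_0L/10$ at some triple in $E'$. By symmetry in $x$ and $y$, they do so on all of $E'$. ∎

These functions satisfy $|f(y)-f(x)|\le\rho$ with probability one, however large $L$ is. The pairwise hypothesis in [2, Theorem 4.2] therefore implies no finite astuteness constant on its own. That theorem should be read with the gradient bound used in its proof.

## 6 Conclusions and Future Work

For every distribution covered by Theorem 5.2, the optimal astuteness constant of Integrated Gradients has order $\sqrt{L\min\{H,L/r\}/\beta}$ in the stated range. The separation of the data disappears, and the dependence on both the inverse radius and the curvature drops to a square root. On smoothed data the constant also decays as $n^{-1/4}$, up to a logarithm, and this exponent is optimal.

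Three questions remain open. Theorems 4.5 and 5.3 differ by a factor of order $\sqrt{\log(4n/\beta)}$ when $B_0$ is small. For general mixtures, Theorem 4.5 requires $r\le\sigma$, and we do not know whether it extends to the range available for a single Gaussian. Finally, Definition 3.3 generally excludes noiseless data on a curved manifold, and it would be useful to know which base-point distributions restore the square-root law there.

## References

[1] Z. Khan, D. Hill, A. Masoomi, J. Bone, and J. Dy, "Analyzing explainer robustness via probabilistic Lipschitzness of prediction functions," *AISTATS*, PMLR 238, pp. 1378–1386, 2024.

[2] L. Simpson, K. Millar, A. Cheng, C.-C. Lim, and H. G. Chew, "Probabilistic Lipschitzness and the stable rank for comparing explanation models," arXiv:2402.18863, 2024.

[3] M. Sundararajan, A. Taly, and Q. Yan, "Axiomatic attribution for deep networks," *ICML*, PMLR 70, pp. 3319–3328, 2017.

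[4] D. Lundstrom, T. Huang, and M. Razaviyayn, "A rigorous study of integrated gradients method and extensions to internal neuron attributions," *ICML*, PMLR 162, pp. 14485–14508, 2022.

[5] R. Mangal, K. Sarangmath, A. V. Nori, and A. Orso, "Probabilistic Lipschitz analysis of neural networks," *Static Analysis Symposium*, pp. 274–309, 2020.

[6] S. Agarwal, S. Jabbari, C. Agarwal, S. Upadhyay, Z. S. Wu, and H. Lakkaraju, "Towards the unification and robustness of perturbation and gradient based explanations," *ICML*, PMLR 139, pp. 110–119, 2021.

[7] P. Sengupta, S. Maharjan, F. Eliassen, S. R. Pandey, and Y. Zhang, "Reliable explanations or random noise? A reliability metric for XAI," arXiv:2602.05082, 2026.

[8] R. S. Myana, S. K. Jha, and Y. Wu, "Entropy-regularized integrated gradients for stable feature attribution," arXiv:2611.23600, 2026.

[9] G. Erion, J. D. Janizek, P. Sturmfels, S. M. Lundberg, and S.-I. Lee, "Improving performance of deep learning models with axiomatic attribution priors and expected gradients," *Nature Machine Intelligence*, vol. 3, pp. 620–631, 2021.

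[10] F. Natterer, *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[11] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, "Regularity of the moments of the solution of a transport equation," *Journal of Functional Analysis*, vol. 76, pp. 110–125, 1988.

[12] H. Salman et al., "Provably robust deep learning via adversarially trained smoothed classifiers," *NeurIPS*, 2019.

[13] D. Smilkov, N. Thorat, B. Kim, F. Viégas, and M. Wattenberg, "SmoothGrad: removing noise by adding noise," arXiv:1706.03825, 2017.

[14] M. T. Ribeiro, S. Singh, and C. Guestrin, "'Why should I trust you?': Explaining the predictions of any classifier," *KDD*, pp. 1135–1144, 2016.
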